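# Additivity and non-additivity of quantum Gallager functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Warsi bounded the fidelity of quantum information transmission by a quantum version of Gallager's function $E_0(s)$. The classical function is additive over channel uses, and we ask whether the quantum one is. It is not: additivity fails for every amplitude damping channel with damping in $(0,1/2)$, at all negative $s$ near zero. We then prove that its sandwiched variant is additive, for negative $s$ near zero, on a whole neighbourhood of every strictly degradable channel whose optimal inputs have full rank. On such a neighbourhood and for such $s$, the Sharma–Warsi bound holds for all codes with the one-use function. The quantum capacity there equals the one-use coherent information. If the information variance is nonzero, the strong converse exponent of entanglement generation is single-letter just above capacity. In particular, we obtain the quantum capacity of the generalized amplitude damping channel at any damping in $(0,1/2)$ and sufficiently low temperature.

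---

Above the capacity of a classical channel, the probability of correct decoding decays exponentially. The exponent can be computed because Gallager's function for $n$ uses, optimised over inputs, is $n$ times the function for one use [1, 2].

Sharma and Warsi [3] found a Gallager function for quantum information. They showed that the fidelity $\mathbb F$ of a code of rate $R$ on $n$ uses of a channel $\mathcal N$ obeys
$$\mathbb F\le e^{snR-E_0(s,\mathcal N^{\otimes n})},\qquad -\tfrac12\le s<0. \tag{1}$$
They evaluated their function for the erasure channel on a product of maximally entangled inputs. We ask whether product inputs are the extremal ones, so that $E_0(s,\mathcal N^{\otimes n})=nE_0(s,\mathcal N)$. If they are not, does (1) still hold with $nE_0(s,\mathcal N)$?

The strong converse itself is now settled. After partial results [4–6], it was proved for degradable and antidegradable channels by Kondra et al. [7], and for all channels by Cheng and Tomamichel [8] and by Beigi and Tomamichel [9]. Ref. [8] also identifies the exact exponent in terms of a sandwiched variant $\tilde E_0$ of $E_0$, but as a limit over unboundedly many channel uses.

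As $s\uparrow0$, our question becomes the additivity of coherent information. This holds for degradable channels [10], for Watanabe's more capable channels [11], and, by a recent result, for all channels of sufficiently low noise [12]. Near a general degradable channel, approximate degradability gives upper and lower bounds that need not meet [13, 14].

The answer to the first question is no, even for degradable channels. (Cheng and Berta found a related failure for the Petz–Rényi information of entanglement-assisted coding [15].) The answer to the second is yes for small $|s|$ on an open set of channels, because $\tilde E_0$ is additive there. This set contains every *admissible* channel, by which we mean a strictly degradable channel (defined below) whose optimal inputs all have full rank. Table I places these results.

**Table I.** Additivity over channel uses.

| Quantity | Channels | Additive? | Shown in |
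|---|---|---|---|
| Gallager's function | Classical | Yes | [1, 2] |
| Coherent information | Degradable; more capable; low noise | Yes | [10–12] |
| $E_0(s)$, $s<0$ near $0$ | Amplitude damping, $0<\gamma<1/2$ | No | Theorem 3 |
| $\tilde E_0(s)$, $s<0$ near $0$, and coherent information | All channels near an admissible one | Yes | Theorems 1, 2 |

As in [11], we compare how far Bob and the environment are from product reference states. At Rényi orders above one, the comparison must also survive a projection onto the range of the channel's dilation. We achieve this by passing through an intermediate channel whose output can be duplicated. The use of such duplication follows [5, 7]. We also borrow operator weak monotonicity [16], the row and column form of the noncommutative Khintchine inequality [17], Beigi's interpolation method [18], and the comparison of entropy Hessians used by Gao and Rouzé [19].

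All systems are finite dimensional. A channel $\mathcal N$ from $A'$ to $B$ has an isometric dilation $V:A'\to B\otimes E$ and a complement $\mathcal N^c$. An input $\rho$, purified by $A$, gives an output $\rho^{AB}$. The marginal of a vector $\chi$ on $B$ is written $\chi^B$. For $0\le u<1$ and $\operatorname{supp}\varrho\subseteq\operatorname{supp}\omega$, put
$$N_u(\varrho\|\omega)=\big\|\omega^{-u/2}\varrho\,\omega^{-u/2}\big\|_{1/(1-u)} .$$
Thus $u^{-1}\ln N_u$ is the sandwiched Rényi divergence of order $1/(1-u)$ [20, 21]. With $\lambda=1/(1+s)$, define
$$K_\lambda(A\rangle B)=\inf_{\sigma^B}\frac{\ln\operatorname{Tr}(\rho^{AB})^\lambda(\sigma^B)^{1-\lambda}}{\lambda-1},\qquad \tilde K_\lambda(A\rangle B)=\inf_{\sigma^B}\frac{\ln N_{-s}(\rho^{AB}\|\mathbb 1\otimes\sigma^B)}{-s},$$
where the infima are over states. Let $K_\lambda(\mathcal N)$ and $\tilde K_\lambda(\mathcal N)$ be the maxima over $\rho$. The two Gallager functions are
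$$E_0(s,\mathcal N)=sK_\lambda(\mathcal N),\qquad \tilde E_0(s,\mathcal N)=s\tilde K_\lambda(\mathcal N).$$
One has $\tilde K_\lambda\le K_\lambda$. As $\lambda\downarrow1$, both decrease to the coherent information $I(A\rangle B)$, uniformly in $\rho^{AB}$ by Dini's theorem. We write $Q(\mathcal N)=\max_\rho I(A\rangle B)$.

Call an operator $K:B\otimes E\to W\otimes F$ *$u$-contractive* from $\sigma^B$ to $\omega^W$ if
$$N_u\big((K^{\otimes n}\chi)^{W^n}\big\|\omega^{\otimes n}\big)\le N_u\big(\chi^{B^n}\big\|\sigma^{\otimes n}\big)$$
for every $n$, every system $A$ and every vector $\chi$ on $AB^nE^n$. We use four known properties.

**Property 1** [18, 20, 21]: $N_u$ is multiplicative on tensor products and increasing in its first argument. It does not increase when a channel is applied to both arguments.

**Property 2**: Let $\omega$ have $m$ distinct eigenvalues, and let $T$ range over positive operators with $\operatorname{Tr}\omega T\le1$. Then
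$$\sup_T\operatorname{Tr}\varrho T^u\le N_u(\varrho\|\omega)\le m\max_{T:\,[T,\omega]=0}\operatorname{Tr}\varrho T^u .$$
For the first inequality, measure $T$ and use Hölder's inequality. For the second, bound $\varrho$ by $m$ times its pinching with respect to $\omega$.

**Property 3**: Let $K(z)$ be bounded and holomorphic on $0\le\operatorname{Re}z\le1$. Suppose that $\|K(z)\|\le1$ for $\operatorname{Re}z=0$ and that $K(z)$ is $u$-contractive for $\operatorname{Re}z=1$. Then $K(\theta)$ is $\theta u$-contractive for $0<\theta<1$. This is Stein interpolation, since $N_u(\chi^W\|\omega)^{1/2}$ is the Schatten $2/(1-u)$ norm of $\omega^{-u/2}\chi$, read as a matrix with rows indexed by $W$.

**Property 4** ([20, Eq. (19)], [22, Lemma 5], [8, Lemma 6]): With $t=-s$,
$$e^{t\tilde K_\lambda(A\rangle B)}=\inf_{\sigma^B>0}\max_{\tau^E}\operatorname{Tr}V\rho V^\dagger(\sigma^{-t}\otimes\tau^t), \tag{2}$$
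where $\sigma,\tau$ are states and the two optimisations may be interchanged. If $\mathcal N(\rho)>0$, the optimisers are unique and have the supports of $\mathcal N(\rho)$ and $\mathcal N^c(\rho)$. They are the marginals of the state obtained by conjugating $V\rho V^\dagger$ with $\sigma^{-t/2}\otimes\tau^{t/2}$ and normalising.

We now define the channels to which our result applies. Let $\mathcal M$ be a channel from $A'$ to $W$ with dilation $U$. For $\mathbf a=\sum_jO_j\otimes\xi_j$, with $O_j$ operators on $W$ and $\xi_j$ vectors in $A'$, put
$$\mathbf a\cdot U=\sum_jO_jU\xi_j,\qquad \|\mathbf a\|_{\mathcal M}=\|\mathbf a\cdot U\|,\qquad |\mathbf a|_{\mathcal M}=\min_\xi\|\mathbf a-\mathbb 1\otimes\xi\|_{\mathcal M}.$$
The quantity $|\mathbf a|^2_{\mathcal M}=\|\mathbf a\|_{\mathcal M}^2-\|\sum_j\mathcal M^\dagger(O_j)\xi_j\|^2$ plays the part of a variance. It is concave in $\mathcal M$, since $\|\mathbf a\|^2_{\mathcal M}$ is linear in $\mathcal M$.

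For a channel $\Lambda$ acting on the output of $\mathcal N$, let $\kappa(\Lambda,\mathcal N)$ be the least constant with
$$|\Lambda^\dagger\mathbf a|_{\mathcal N}\le\kappa(\Lambda,\mathcal N)\,|\mathbf a|_{\Lambda\mathcal N}\quad\text{for all }\mathbf a.$$
By the Schwarz inequality for completely positive maps, $\kappa\le1$, and following $\Lambda$ by another channel cannot increase $\kappa$. A constant channel has $\kappa=0$. Concavity and the Cauchy–Schwarz inequality give
$$\kappa\Big(\sum_ip_i\Lambda_i,\mathcal N\Big)^2\le\sum_ip_i\,\kappa(\Lambda_i,\mathcal N)^2. \tag{3}$$

A channel $\mathcal N_0$ is *strictly degradable* if $\mathcal N_0^c=\mathcal D\mathcal N_0$ for a channel $\mathcal D$ with $\kappa(\mathcal D,\mathcal N_0)<1$. Equivalently,
$$\|\mathcal D^\dagger\mathbf a\|_{\mathcal N_0}=\|\mathbf a\|_{\mathcal N_0^c}\quad\Longrightarrow\quad|\mathbf a|_{\mathcal N_0^c}=0. \tag{4}$$
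It is *admissible* if, in addition, every input maximising $I(A\rangle B)$ has full rank. We take its output $B$ and environment $E_*$ to be the supports of $\mathcal N_0(\mathbb 1)$ and $\mathcal N_0^c(\mathbb 1)$, and call its dilation $V_0$.

An admissible channel has a unique optimal input $\rho_0$. Otherwise the coherent information, which is concave, would be constant on a segment, and by analyticity on its extension up to a singular state. An admissible channel is also injective as a linear map, since moving along its kernel changes neither output.

By (3), a channel is strictly degradable whenever $\mathcal D$ has a constant component of positive weight. Hence the erasure channel with erasure probability below $1/2$ is admissible. So is $(1-p)\mathcal N\oplus p\,\mathrm{id}$, for every degradable $\mathcal N$ and $0<p<1$. Its complement is $\mathcal N^c$ followed by an erasure, and the term $pH(\rho)$ in its coherent information forces full rank. Every degradable channel is therefore a limit of admissible ones, after enlarging its output.

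Let $\mathcal Z$ denote the channel that outputs the maximally mixed state, on whichever spaces are involved, and let $\mathcal T_\delta=(1-\delta)\,\mathrm{id}+\delta\mathcal Z$. The symbol $\succeq$ is the completely positive order. Call $\mathcal M$ *$(\beta,\delta)$-extendible* if there is a channel $\mathcal M_2\succeq\delta\mathcal Z$ into $W\otimes W$, with both marginals equal to $\mathcal M$, whose covariance
$$\mathcal C(O\otimes O')=\mathcal M_2^\dagger(O\otimes O')-\mathcal M^\dagger(O)\mathcal M^\dagger(O')$$
satisfies
$$\Big|\sum_{j,k}\langle\xi_j,\mathcal C(O_j^\dagger\otimes O_k')\xi_k'\rangle\Big|\le\beta\,|\mathbf a|_{\mathcal M}|\mathbf a'|_{\mathcal M}\quad\text{for all }\mathbf a,\mathbf a'. \tag{5}$$

The intermediate channel is built from $\mathcal L=\frac13\,\mathrm{id}\oplus\frac23\,\mathcal D$, which maps $B$ to $W=B\oplus E_*$.

**Lemma 1.** *Let $\mathcal N_0$ be strictly degradable. There is $\beta\in(0,1)$ with the following property. For each $\eta\in(0,1/2]$ and all $\mathcal N$ in a neighbourhood of $\mathcal N_0$ depending on $\eta$, we have $\kappa(\mathcal T_\eta\mathcal L,\mathcal N)\le\beta$, and $\mathcal T_\eta\mathcal L\mathcal N$ is $(\beta,\eta^2/2)$-extendible.*

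*Proof.* Given in the Appendix. ∎

**Lemma 2.** *Let $0<\beta<1$ and $0<\delta\le1/4$. Suppose that $\Lambda\succeq\delta\mathcal Z$, that $\kappa(\Lambda,\mathcal N)\le\beta$, and that $\Lambda\mathcal N$ is $(\beta,\delta)$-extendible. Let $V$ and $U'$ dilate $\mathcal N$ and $\mathcal M'=\mathcal T_\delta\Lambda\mathcal N$. If $\mathcal N(\rho)>0$, then $U'V^\dagger$ is $u$-contractive from $\mathcal N(\rho)$ to $\mathcal M'(\rho)$ for*
$$u=c_1/\ln^3(1/\delta).$$
*The constant $c_1\in(0,1]$ depends only on $\beta$ and the dimensions of $A'$ and $W$.*

*Proof.* Given in the Appendix. ∎

**Lemma 3.** *Let $\mathcal N_0$ be admissible and fix $E\supseteq E_*$. There is $c_2>0$ such that for each $u\in(0,1/2]$ some $\varepsilon>0$ has the following property. Let $\mathcal M'$ be a channel within $c_2u^3$ of $\mathcal L\mathcal N_0$, let $\mathcal E$ be a channel into $E$ within $\varepsilon$ of $\mathcal N_0^c$, and let $\rho$ be a state within $\varepsilon$ of $\rho_0$. Then, for all $n$ and all $\varrho\ge0$ on $A'^n$,*
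$$N_u\big(\mathcal E^{\otimes n}(\varrho)\big\|\mathcal E(\rho)^{\otimes n}\big)\le N_u\big(\mathcal M'^{\otimes n}(\varrho)\big\|\mathcal M'(\rho)^{\otimes n}\big).$$

*Proof.* Given in the Appendix. ∎

Lemma 2 needs some noise, while Lemma 3 tolerates only a little. They can be combined because the order $u$ in Lemma 2 falls only logarithmically with the noise.

**Theorem 1.** *Let $\mathcal N_0$ be admissible. There are $s_0>0$ and a neighbourhood $\mathcal U$ of $\mathcal N_0$, in the set of all channels from $A'$ to $B$, such that*
$$\tilde E_0(s,\mathcal N^{\otimes n})=n\tilde E_0(s,\mathcal N)$$
*for all $\mathcal N\in\mathcal U$, $s\in[-s_0,0)$ and $n\ge1$.*

*Proof.* Take $E\supseteq E_*$ of dimension $|A'||B|$. The square root of the Choi matrix is continuous, so channels near $\mathcal N_0$ have dilations into $B\otimes E$ near $V_0$.

Take $\beta$ from Lemma 1, and put $\Lambda=\mathcal T_\eta\mathcal L$, $\delta=\eta^2/2$ and $u=c_1/\ln^3(1/\delta)$. The distance from $\mathcal T_\delta\Lambda\mathcal N_0$ to $\mathcal L\mathcal N_0$ is $O(\eta)$. Fix $\eta$ so small that it is below $c_2u^3/2$.

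Let $(V,\rho)$ be any isometry and state close enough to $(V_0,\rho_0)$. Let $\sigma,\tau$ be the marginals of $V\rho V^\dagger$, and put $P=(VV^\dagger)^{\otimes n}$. For every $\chi$, with $\varrho=(V^{\dagger\otimes n}\chi)^{A'^n}$,
$$N_u\big((P\chi)^{E^n}\|\tau^{\otimes n}\big)\overset{a}{\le}N_u\big(\mathcal M'^{\otimes n}(\varrho)\|\mathcal M'(\rho)^{\otimes n}\big)\overset{b}{\le}N_u\big(\chi^{B^n}\|\sigma^{\otimes n}\big), \tag{6}$$
where $a$ is Lemma 3 and $b$ follows from Lemmas 1 and 2. Thus $VV^\dagger$ is $u$-contractive from $\sigma$ to $\tau$. By Property 3, the outer inequality in (6) also holds for every smaller $u$.

Next we pass to the tilted state of [8]. Let $V$ dilate $\mathcal N$, put $t=-s$ and $G=e^{t\tilde K_\lambda(\mathcal N)}$, and let $\rho_t$ be an optimal input. As $(V,t)\to(V_0,0)$, uniform convergence gives $\rho_t\to\rho_0$. So $\rho_t$ is an interior maximum.

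Let $\sigma_t,\tau_t$ be the optimisers in (2) at $\rho_t$. The inner maximum is a Schatten norm and the minimiser is unique. By Danskin's theorem, (2) is therefore differentiable in $\rho$, with gradient $V^\dagger(\sigma_t^{-t}\otimes\tau_t^t)V$. At an interior maximum this equals $G\mathbb 1$. Hence
$$V_t=G^{-1/2}(\sigma_t^{-t/2}\otimes\tau_t^{t/2})V$$
is an isometry, and $V_t\rho_tV_t^\dagger$ has marginals $\sigma_t,\tau_t$.

We claim that $V_t\to V_0$. If $\psi$ purifies $\rho_t$, then $V\psi=G^{1/2}(\sigma_t^{t/2}\otimes\tau_t^{-t/2})V_t\psi$. Therefore
$$\|G^{-1/2}V\psi-V_t\psi\|\le\big[\operatorname{Tr}\tau_t(\tau_t^{-t/2}-\mathbb 1)^2\big]^{1/2}+\big[\operatorname{Tr}\sigma_t(\sigma_t^{t/2}-\mathbb 1)^2\big]^{1/2}.$$
The right side tends to zero with $t$, uniformly over states. Since $G\to1$ and $\rho_t\to\rho_0>0$, the claim follows. Choose $\mathcal U$ and $s_0\le u/2$ so that (6) applies to $(V_t,\rho_t)$.

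Now put $P=(V_tV_t^\dagger)^{\otimes n}$, and let $m=\mathrm{poly}(n)$ bound the numbers of distinct eigenvalues of $\sigma_t^{\otimes n}$ and $\tau_t^{\otimes n}$. Given any state $\tau$ on $E^n$, let $\tau'$ be its pinching with respect to $\tau_t^{\otimes n}$. Then $\tau\le m\tau'$. Put $T=\tau'(\tau_t^{\otimes n})^{-1}$, with the inverse taken on the support. Property 2 and (6), used with $2t$ in place of $u$, give
$$\langle\chi|PT^{2t}P|\chi\rangle\le m\max_S\langle\chi|S^{2t}|\chi\rangle .$$
Here $S\ge0$ acts on $B^n$, commutes with $\sigma_t^{\otimes n}$, and has $\operatorname{Tr}\sigma_t^{\otimes n}S\le1$.

The map $S\mapsto S^{2t}$ is operator concave, and $\chi$ may purify any state. By the minimax theorem, one $S$ works for all $\chi$. Replacing it by $(\mathbb 1+S)/2$ gives $\|T^tPS^{-t}\|\le\sqrt{2m}$. The positive operator $P(S^{-t}\otimes T^t)P$ has the same nonzero eigenvalues as $T^tPS^{-t}$. So, with $\sigma=S\sigma_t^{\otimes n}$,
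$$V^{\dagger\otimes n}(\sigma^{-t}\otimes\tau^t)V^{\otimes n}\le m^tG^n\,V_t^{\dagger\otimes n}(S^{-t}\otimes T^t)V_t^{\otimes n}\le m^t\sqrt{2m}\,G^n .$$
Normalising $\sigma$ only decreases the left side. By (2),
$$\tilde K_\lambda(\mathcal N^{\otimes n})\le n\tilde K_\lambda(\mathcal N)+O(\ln n).$$
Product inputs show that the left side is superadditive in $n$. Replace $n$ by $kn$, divide by $k$, and let $k\to\infty$. ∎

**Communication task**: In entanglement generation, Alice prepares any state of $AA'^n$ with $|A|\ge e^{nR}$ and sends $A'^n$ to Bob, who decodes. The fidelity $\mathbb F$ is the overlap of the result with a maximally entangled state of rank $|A|$. The codes of [3] are a special case. Let $E_{\rm sc}(R)$ be the limit of $-n^{-1}\ln\mathbb F$ for the best codes. By [8, Eq. (5) and Theorem 5], the bound (1) holds with $\tilde E_0$ in place of $E_0$, and
$$E_{\rm sc}(R)=\sup_{\lambda>1}\frac{\lambda-1}{\lambda}\Big[R-\lim_{n\to\infty}\tfrac1n\tilde K_\lambda(\mathcal N^{\otimes n})\Big]. \tag{7}$$

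**Theorem 2.** *Let $\mathcal U$ and $s_0$ be as in Theorem 1, and let $\mathcal N\in\mathcal U$.*

*(i) For $s\in[-s_0,0)$, every code obeys $\mathbb F\le e^{n[sR-\tilde E_0(s,\mathcal N)]}\le e^{n[sR-E_0(s,\mathcal N)]}$.*

*(ii) The quantum capacity of $\mathcal N$ is $Q(\mathcal N)$.*

*(iii) For $0\le R\le R_0:=\tilde K_{1/(1-s_0)}(\mathcal N)$,*
$$E_{\rm sc}(R)=\sup_{-s_0\le s<0}\big[\tilde E_0(s,\mathcal N)-sR\big].$$
*We have $R_0>Q(\mathcal N)$ if $\ln\rho^{AB}-\ln\rho^B$ has nonzero variance for an input attaining $Q(\mathcal N)$.*

*Proof.* Part (i) follows from Theorem 1 and $\tilde K_\lambda\le K_\lambda$. For (ii), let $\lambda\downarrow1$ in $Q(\mathcal N^{\otimes n})\le n\tilde K_\lambda(\mathcal N)$ and use the regularised capacity formula.

For (iii), monotonicity in $\lambda$ makes the terms of (7) with $\lambda>1/(1-s_0)$ nonpositive. Theorem 1 evaluates the others. The last assertion holds because the derivative of $\tilde K_\lambda(A\rangle B)$ at $\lambda=1$ is half the stated variance [22]. ∎

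## Amplitude damping channel

Let $0<\gamma<1/2$. The amplitude damping channel $\mathcal A_\gamma$ has the dilation
$$V|0\rangle=|00\rangle,\qquad V|1\rangle=\sqrt{1-\gamma}\,|10\rangle+\sqrt\gamma\,|01\rangle .$$
It is degraded by $\mathcal D=\mathcal A_{1-r}$, where $r=\gamma/(1-\gamma)<1$. The linear map $(\mathbb 1\otimes O)V\xi\mapsto(\mathcal D^\dagger(O)\otimes\mathbb 1)V\xi$ fixes $|00\rangle$ and sends
$$|01\rangle\mapsto\sqrt r\,|10\rangle,\qquad|10\rangle\mapsto(1-r)|10\rangle+\sqrt r\,|01\rangle,\qquad|11\rangle\mapsto r|11\rangle .$$
This map is Hermitian, with eigenvalues $\pm r$ on the orthogonal complement of the range of $V$. Hence $\kappa(\mathcal D,\mathcal A_\gamma)=r$. Singular inputs are pure and have zero coherent information, while $Q(\mathcal A_\gamma)>0$. So $\mathcal A_\gamma$ is admissible, and by phase symmetry $\rho_0$ is diagonal.

The variance in Theorem 2 equals that of $\ln\rho^E-\ln\rho^B$. It is nonzero because the outcomes $00$ and $01$ both occur and $\rho^E$ is not maximally mixed. By continuity it stays nonzero for nearby channels.

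Theorem 2 therefore covers the generalized amplitude damping channel [14] at sufficiently low temperature. At positive temperature this channel has Choi rank four, so it is not degradable [23].

The additivity in Theorem 1 does not extend to the original function.

**Theorem 3.** *For each $\gamma\in(0,1/2)$ and all $s<0$ sufficiently close to zero,*
$$E_0(s,\mathcal A_\gamma^{\otimes2})<2E_0(s,\mathcal A_\gamma).$$

*Proof.* Put $v=\lambda-1$ and $\tau=\mathcal A_\gamma^c(\rho)$. Purity and the quantum Sibson identity [3] give
$$e^{vK_\lambda(A\rangle B)}=\min_\sigma\operatorname{Tr}V\rho V^\dagger(\sigma^{-v}\otimes\tau^v),\qquad\sigma_{\rm opt}\propto\big(\operatorname{Tr}_E\,\tau^vV\rho V^\dagger\big)^{1/\lambda}. \tag{8}$$

We first show that the optimal input is diagonal. Write $\mu=\rho_{11}$, and consider the entropy of $\mathcal A_{1-T}(\rho)$ near a diagonal input. Its second derivative in $\mu$ is $-T/[\mu(1-T\mu)]$. Its coefficient of $|\rho_{01}|^2$ is $-\ln y/[\mu(y-1)]$, with $y=(1-T\mu)/(T\mu)$. Both decrease strictly in $T$, and the mixed derivatives vanish. Comparing $T=1-\gamma$ with $T=\gamma$ shows that $I(A\rangle B)$ has negative definite Hessian at $\rho_0$.

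By (8), $K_\lambda$ is analytic in $(\lambda,\rho)$ near $(1,\rho_0)$. For small $v$, its maximiser $\rho$ is thus unique and of full rank. By phase symmetry it is diagonal.

On diagonal inputs, for one or two uses, (8) becomes
$$\min_\sigma\sum_{x,b,e}\rho_x\,w(b,e|x)\,\sigma_b^{-v}\tau_e^v,\qquad w(b,e|x)=|\langle be|V|x\rangle|^2 .$$
Let $G$ be the one-use maximum. The derivative in $\rho_x$ is $G(f_x+vg_x)$, where
$$f_x=\frac1G\sum_{b,e}w(b,e|x)\sigma_b^{-v}\tau_e^v,\qquad g_x=\sum_{b,e}w(b,e|x)\,k_e,\qquad k_e=\frac{\tau_e^{v-1}}G\sum_{x,b}\rho_xw(b,e|x)\sigma_b^{-v}.$$
Both $f$ and $g$ have mean one under $\rho$, so stationarity reads $f_x+vg_x=1+v$.

If $\rho\otimes\rho$ were optimal for two uses, we would also have $f_x^2+vg_x^2=1+v$. Strict convexity then forces $f_x=g_x=1$ for both $x$. Since $g_0=k_0$ and $g_1=(1-\gamma)k_0+\gamma k_1$, we get $k_1=1$. But $f_0=\sigma_0^{-v}\tau_0^v/G$ and $k_1=\sigma_0^{-v}\tau_1^v/G$. Hence $\tau_0=\tau_1$, which contradicts $\tau_1=\gamma\mu<1/2$. ∎

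To sum up, correlated inputs can beat product inputs in the Sharma–Warsi function. Yet near every admissible channel and for small $|s|$, no code violates the bound that product inputs suggest, because the sandwiched function is additive there. Our argument gives no useful numerical size for $\mathcal U$ or $s_0$. It does not address larger $|s|$, or degradable channels that are not admissible, such as the erasure channel with erasure probability $1/2$.

## References

[1] R. G. Gallager, IEEE Trans. Inf. Theory **11**, 3 (1965).

[2] S. Arimoto, IEEE Trans. Inf. Theory **19**, 357 (1973).

[3] N. Sharma and N. A. Warsi, Phys. Rev. Lett. **110**, 080501 (2013).

[4] M. M. Wilde and A. Winter, arXiv:1402.3626.

[5] C. Morgan and A. Winter, IEEE Trans. Inf. Theory **60**, 317 (2014).

[6] M. Tomamichel, M. M. Wilde, and A. Winter, IEEE Trans. Inf. Theory **63**, 715 (2017).

[7] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß, and N. Wyderka, arXiv:2608.01308.

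[8] H.-C. Cheng and M. Tomamichel, arXiv:2609.08998.

[9] S. Beigi and M. Tomamichel, arXiv:2609.11771.

[10] I. Devetak and P. W. Shor, Commun. Math. Phys. **256**, 287 (2005).

[11] S. Watanabe, Phys. Rev. A **85**, 012326 (2012).

[12] *Single-letter quantum capacity of low-noise channels*, arXiv:2612.22841.

[13] D. Sutter, V. B. Scholz, A. Winter, and R. Renner, IEEE Trans. Inf. Theory **63**, 7832 (2017).

[14] S. Khatri, K. Sharma, and M. M. Wilde, Phys. Rev. A **102**, 012401 (2020).

[15] H.-C. Cheng and M. Berta, arXiv:2607.15151.

[16] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, Lett. Math. Phys. **113**, 68 (2023).

[17] F. Lust-Piquard, C. R. Acad. Sci. Paris **303**, 289 (1986).

[18] S. Beigi, J. Math. Phys. **54**, 122202 (2013).

[19] L. Gao and C. Rouzé, Arch. Ration. Mech. Anal. **245**, 183 (2022).

[20] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013).

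[21] M. M. Wilde, A. Winter, and D. Yang, Commun. Math. Phys. **331**, 593 (2014).

[22] M. Hayashi and M. Tomamichel, J. Math. Phys. **57**, 102201 (2016).

[23] T. S. Cubitt, M. B. Ruskai, and G. Smith, J. Math. Phys. **49**, 102104 (2008).

[24] F. Kubo and T. Ando, Math. Ann. **246**, 205 (1980).

[25] G. Lindblad, Lett. Math. Phys. **47**, 189 (1999).

# Appendix

The positive constants $c,C$ may change from line to line. They may depend on $\beta$ and on the dimensions of one channel use. In the proofs of Lemmas 1 and 3 they may also depend on $\mathcal N_0$ and $\mathcal D$. They never depend on $n$, $u$, $\delta$ or an auxiliary system.

We write $\operatorname{tr}$ for the normalised trace. Since $\mathcal Z$ is the uniform Pauli twirl, $\mathrm{id}_W\preceq|W|^2\mathcal Z$.

## Proof of Lemma 1

By (3), $\kappa(\mathcal T_\eta\mathcal L,\mathcal N_0)^2\le\frac13+\frac23\kappa(\mathcal D,\mathcal N_0)^2<1$.

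Extend $\mathcal L\mathcal N_0$ to two outputs as follows. Apply $V_0$, and with probability $1/3$ each deliver $(B,E_*)$, $(E_*,B)$ or $(\mathcal D(B),E_*)$. Let $U_2$ be the dilation that records the branch in the environment.

Consider the vectors obtained by letting $\mathbf a$ act on the first output of $U_2$ and $\mathbf a'$ on the second. The sum in (5) is the inner product of their components orthogonal to the range of $U_2$. So (5) holds with a constant below one, provided the two vectors can be equal only when they lie in that range.

Suppose they are equal, and let $S$ dilate $\mathcal D$. In the third branch the second vector lies in the range of $S$, so the first does too. Applying $S^\dagger$ gives $\|\mathcal D^\dagger\mathbf a\|_{\mathcal N_0}=\|\mathbf a\|_{\mathcal N_0^c}$. By (4), after subtracting the same $\mathbb 1\otimes\xi$ from $\mathbf a$ and $\mathbf a'$, we have $\|\mathbf a\|_{\mathcal N_0^c}=0$. The third branch now gives $\|\mathbf a'\|_{\mathcal N_0^c}=0$, and the first gives $\|\mathbf a\|_{\mathcal N_0}=0$. The original vector was therefore $U_2\xi$.

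Apply $\mathcal T_\eta$ independently to both outputs. The new extension dominates $\eta^2\mathcal Z$. Its covariance is the old one evaluated at $\mathcal T_\eta^\dagger\mathbf a$ and $\mathcal T_\eta^\dagger\mathbf a'$, so (5) persists because $\kappa\le1$. Thus for one $\beta_0\in(0,1)$ and all $\eta$, the channel $\mathcal T_\eta\mathcal L\mathcal N_0$ is $(\beta_0,\eta^2)$-extendible and $\kappa(\mathcal T_\eta\mathcal L,\mathcal N_0)\le\beta_0$.

Next we note a stability property:
$$\text{every channel within }c\delta\text{ of a }(\beta,\delta)\text{-extendible one is }(\sqrt\beta,\delta/2)\text{-extendible.} \tag{9}$$
Indeed, if the difference of the channels is $\Delta$, add $\Delta\otimes\mathbb 1/|W|+\mathbb 1/|W|\otimes\Delta$ to the extension. The forms in (5) depend only on $\mathbf a,\mathbf a'$ modulo $\mathbb 1\otimes A'$. They therefore change by $O(\|\Delta\|)$ relative to the seminorm $|\cdot|_{\mathcal Z}$, and $|\mathbf a|_{\mathcal Z}^2\le|\mathbf a|_{\mathcal M}^2/\delta$. This proves (9).

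The same comparison shows that $\kappa(\mathcal T_\eta\mathcal L,\mathcal N)$ is continuous in $\mathcal N$. Take $\beta=\sqrt{\beta_0}$. ∎

## Dilation lemma

**Lemma 4.** *Let $V$ dilate $\mathcal N$, and put $P^\perp=\mathbb 1-VV^\dagger$. Let $\Lambda\succeq\delta\mathcal Z$ with $\delta\ge0$, and let $U$ be a minimal dilation of $\Lambda\mathcal N$. There is an operator $K$ with $K^\dagger(\mathbf a\cdot U)=(\Lambda^\dagger\mathbf a)\cdot V$. It satisfies*
$$KV=U,\qquad K^\dagger U=V,\qquad\|KP^\perp\|\le\kappa(\Lambda,\mathcal N).$$
*Moreover, the map $O\mapsto\Lambda^\dagger(O)-K^\dagger OK-\delta\operatorname{tr}(O)P^\perp$ is completely positive.*

*Proof.* Let $S$ dilate $\Lambda$. Then $SV=(\mathbb 1_W\otimes T)U$ for an isometry $T$ between the environments. Put $K=(\mathbb 1\otimes T^\dagger)S$. The identities and the norm bound follow directly.

For complete positivity, let $\mathbf y=\sum_jO_j\otimes\chi_j$ with $\chi_j\in B\otimes E$. Then
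$$\sum_{j,k}\big\langle\chi_j,[\Lambda^\dagger(O_j^\dagger O_k)-K^\dagger O_j^\dagger O_kK]\chi_k\big\rangle=\|(\mathbb 1-TT^\dagger)\,\mathbf y\cdot S\|^2 .$$
By minimality of $U$, this is the squared distance from $\mathbf y\cdot S$ to the subspace $\{\mathbf a\cdot SV\}$. Since $\Lambda\succeq\delta\mathcal Z$, it is at least
$$\delta\min_{\mathbf a}\|\mathbf y-(\mathrm{id}\otimes V)\mathbf a\|_{\mathcal Z}^2=\delta\|(\mathrm{id}\otimes P^\perp)\mathbf y\|_{\mathcal Z}^2 .\qquad∎$$

## Monogamy lemma

We need a scalar function. Given $\beta\in(0,1)$ and $\varepsilon\in(0,1/2]$, put $\theta=c/\ln(1/\varepsilon)$, $r=\beta^{1/4}$ and
$$\ell_0(z)=\frac{r-r^{z/\theta}}{r(1-r^{1+z/\theta})},\qquad\ell(z)=\frac{\ell_0(z)}{\ell_0(2-\theta)} .$$
We have $|\ell_0|\le1/r$ for $\operatorname{Re}z\ge0$, and $|\ell_0-1|\le2r^{1/\theta-1}$ for $\operatorname{Re}z\ge1$. So for small $c$ the function $\ell$ is holomorphic on $\operatorname{Re}z\ge0$, is real on the real axis, and satisfies
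$$\ell(\theta)=0,\qquad\ell(2-\theta)=1,\qquad|\ell|\le\beta^{-1/2},\qquad|\ell(z)-1|\le\varepsilon\ \text{ for }\operatorname{Re}z\ge1. \tag{10}$$

**Lemma 5.** *Let $\mathcal M$ be $(\beta,\delta)$-extendible, with $0<\beta<1$ and $0<\delta\le1/4$. Let $U$ be its minimal dilation and $\Pi=UU^\dagger$. Let $\Gamma\ge0$ act on $IW^n$, where $I$ is any system, and suppose $\operatorname{Tr}_I\Gamma\le\mathbb 1$. Then, for $0<v\le c/\ln^2(1/\delta)$,*
$$\Gamma^v\le\big[\Pi+\beta^{-1}(\mathbb 1-\Pi)\big]^{\otimes n}.$$

*Proof.* Let $\Gamma_1,\Gamma_2$ be copies of $\Gamma$ that share $I$ and act on different copies of $W^n$. Then
$$\|\Gamma_1^{1/2}\Gamma_2^{1/2}\|\le1, \tag{11}$$
which is a form of the inequality of [16]. To check it, write $\Gamma^{1/2}=\sum_{i,j}|i\rangle\langle j|\otimes G_{ij}$, so that $\sum G_{ij}^\dagger G_{ij}=\sum G_{ij}G_{ij}^\dagger\le\mathbb 1$. The matrix element of the product between unit vectors $\phi,\psi$ is $\sum_{i,j,k}\langle(\mathbb 1\otimes G_{jk}^\dagger)\phi_i,(G_{ij}\otimes\mathbb 1)\psi_k\rangle$. By Cauchy–Schwarz its modulus is at most one.

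We first prove that
$$(\mathrm{id}_I\otimes\mathcal M^{\dagger\otimes n})(\Gamma^{\theta/2})\le\mathbb 1,\qquad\theta=c/\ln(1/\delta). \tag{12}$$
Take $\varepsilon=c\delta$ in (10). Put $\mathcal C^\sharp(X)=\mathcal C(X^\dagger)^\dagger$ and
$$\mathcal B_z=\mathcal M_2^\dagger+[\ell(z)-1]\,\mathcal C+[\ell(2-z)-1]\,\mathcal C^\sharp,\qquad F(z)=(\mathrm{id}_I\otimes\mathcal B_z^{\otimes n})\big(\Gamma_1^{z/2}\Gamma_2^{z/2}\big).$$

For $\operatorname{Re}z=1$, the two scalar coefficients are complex conjugates of modulus at most $\varepsilon$. So $\mathcal B_z$ is unital and preserves Hermiticity. It is completely positive because $\mathcal M_2\succeq\delta\mathcal Z$. By (11), $\|F(z)\|\le1$.

For $\operatorname{Re}z=0$, note that $\|\cdot\|_{\mathcal M}\ge\sqrt\delta\,\|\cdot\|_{\mathcal Z}$ is a norm. Hence there are unique operators $L,L^\sharp$ with
$$\mathcal C(O\otimes O')=U^\dagger OLO'U,\qquad\mathcal C^\sharp(O\otimes O')=U^\dagger OL^\sharp O'U .$$
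They satisfy $\|L\|\le\beta$ by (5), and $\|L^\sharp\|\le C/\delta$. Both maps vanish when $O$ or $O'$ is $\mathbb 1$, so $\Pi$ annihilates $L$ and $L^\sharp$ from either side. Thus $\mathcal B_z(O\otimes O')=U^\dagger OL_zO'U$, where
$$L_z=\Pi+\ell(z)L+[\ell(2-z)-1]L^\sharp$$
is a contraction. It follows that $F(z)=U^{\dagger\otimes n}\Gamma^{z/2}L_z^{\otimes n}\Gamma^{z/2}U^{\otimes n}$ has norm at most one.

The three-lines theorem gives $\|F(\theta)\|\le1$. Since $L_\theta=\Pi$, the operator $F(\theta)$ is the square of the left side of (12). This proves (12).

Now let $D=\Pi+\alpha(\mathbb 1-\Pi)$. Consider the channel from the whole dilation space to $W$ whose adjoint is
$$O\mapsto DOD+\operatorname{tr}(O)(\mathbb 1-D^2).$$
At $\alpha=0$ it measures $\Pi$ and then applies $\mathcal M$ or $\mathcal Z$. Applying $\mathcal M_2$ or $\mathcal Z$ instead shows that it is $(\beta,\delta)$-extendible. By (9), it is $(\sqrt\beta,\delta/2)$-extendible at $\alpha=c\delta$.

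Applying (12) to this channel gives $D^{\otimes n}\Gamma^{\theta/2}D^{\otimes n}\le\mathbb 1$. By operator monotonicity, $\Gamma^v\le(D^{-4v/\theta})^{\otimes n}$ for $v\le\theta/2$. Finally, $\alpha^{-4v/\theta}\le1/\beta$ when $v\le c/\ln^2(1/\delta)$. ∎

## A two-point trace inequality

Let $1<\lambda\le2$, and let $M>0$ have eigenvalues $m_i$. In its eigenbasis, the Hessian of $\operatorname{Tr}M^\lambda$ is the quadratic form
$$\mathsf H_M(Z)=\lambda\sum_{i,j}k(m_i,m_j)|Z_{ij}|^2,\qquad k(x,y)=\frac{x^{\lambda-1}-y^{\lambda-1}}{x-y}\le\max(x,y)^{\lambda-2}.$$
We use this formula for non-Hermitian $Z$ too.

We have $k(x,y)=(\lambda-1)\int_0^1[rx+(1-r)y]^{\lambda-2}dr$, and $x^{\lambda-2}$ is operator decreasing. Applying this to left and right multiplication by $M$ gives
$$M'\ge aM\quad\Longrightarrow\quad\mathsf H_{M'}\le a^{\lambda-2}\mathsf H_M . \tag{13}$$
If $M+Z\ge0$, then $M+xZ\ge(1-x)M$ for $0\le x\le1$. Taylor's formula and (13) then give
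$$\operatorname{Tr}(M+Z)^\lambda\le\operatorname{Tr}M^\lambda+\lambda\operatorname{Tr}M^{\lambda-1}Z+\mathsf H_M(Z)/\lambda. \tag{14}$$

**Lemma 6.** *For rectangular matrices $x,y$ and a uniform sign $\epsilon$,*
$$\mathbb E\|x+\epsilon y\|_{2\lambda}^{2\lambda}\le\tfrac12\operatorname{Tr}(xx^\dagger+5yy^\dagger)^\lambda+\tfrac12\operatorname{Tr}(x^\dagger x+5y^\dagger y)^\lambda .$$

*Proof.* By Hermitian dilation, it suffices to show that $\mathbb E\operatorname{Tr}|X+\epsilon Y|^{2\lambda}\le\operatorname{Tr}(X^2+5Y^2)^\lambda$ for Hermitian $X,Y$. We may take $X$ invertible. Put $M=X^2+Y^2$. Then
$$\mathbb E\operatorname{Tr}[M+\epsilon(XY+YX)]^\lambda\overset a\le\operatorname{Tr}M^\lambda+\tfrac4\lambda\mathsf H_M(XY)\overset b\le\operatorname{Tr}M^\lambda+4\operatorname{Tr}XM^{\lambda-2}XY^2\overset c\le\operatorname{Tr}(M+4Y^2)^\lambda .$$
Here $a$ is (14) with the triangle inequality, and $b$ uses the bound on $k$. Step $c$ uses $XM^{\lambda-2}X\le|X|^{2\lambda-2}\le M^{\lambda-1}$ and convexity of $\operatorname{Tr}M^\lambda$. ∎

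## Proof of Lemma 2

Let $\mathcal M=\Lambda\mathcal N$, with minimal dilation $U$. We may take $U'$ minimal as well. Write $\sigma,\omega,\omega'$ for the images of $\rho$ under $\mathcal N,\mathcal M,\mathcal M'$. Take $K$ from Lemma 4 and $v=c/\ln^2(1/\delta)\le1$ from Lemma 5. Put $u_1=v/(1+v)$ and $\lambda=1+v$.

*Adding a qubit to each use.* Let $Y$ act between the same spaces as $K$, with $YV=0$ and $\|Y\|^2\le c\delta$. Put
$$\bar K=K\otimes|0\rangle+\sqrt5\,Y\otimes|1\rangle .$$
For small $c$, Lemma 4 gives
$$\bar K^\dagger[\Pi+\beta^{-1}(\mathbb 1-\Pi)]\bar K\le VV^\dagger+(\beta+5\|Y\|^2/\beta)P^\perp\le\mathbb 1 . \tag{15}$$
Also $5Y^\dagger(\cdot)Y\preceq5|W|^2\|Y\|^2\operatorname{tr}(\cdot)P^\perp$. So, as maps on operators of $W$,
$$\bar K^\dagger(\cdot)\bar K\preceq\Lambda^\dagger . \tag{16}$$
We claim that for every subset $I$ of the $n$ added qubits,
$$N_{u_1}\big((\bar K^{\otimes n}\chi)^{IW^n}\big\|\mathbb 1_I\otimes\omega^{\otimes n}\big)\le N_{u_1}(\chi^{B^n}\|\sigma^{\otimes n}). \tag{17}$$

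Let $T\ge0$ act on $IW^n$ with $\operatorname{Tr}(\mathbb 1\otimes\omega^{\otimes n})T\le1$. Round each eigenvalue of $\operatorname{Tr}_IT$ up to the nearest of $1,2,4,\dots$, and call the result $\hat T$. Then $\operatorname{Tr}\omega^{\otimes n}\hat T\le3$. Since $\omega>0$, the operator $\hat T$ has $m=O(n)$ distinct eigenvalues, with a constant that depends only on $\omega$.

The pinching of $T$ with respect to $\hat T$ has the form $\Gamma\hat T$, where $\Gamma\ge0$ commutes with $\hat T$ and $\operatorname{Tr}_I\Gamma\le\mathbb 1$. Hence
$$T^{u_1}\le m^{u_1}\,\Gamma^{u_1}\hat T^{u_1}=m^{u_1}\,(\Gamma^v\,\#_{u_1}\hat T),$$
where $\#_{u_1}$ is the weighted geometric mean. This mean is monotone in both arguments and obeys $L^\dagger(X\#_{u_1}X')L\le(L^\dagger XL)\#_{u_1}(L^\dagger X'L)$ [24].

By Lemma 5 and (15), $\bar K^{\dagger\otimes n}\Gamma^v\bar K^{\otimes n}\le\mathbb 1$. By (16), $\bar K^{\dagger\otimes n}\hat T\bar K^{\otimes n}\le S:=\Lambda^{\dagger\otimes n}(\hat T)$. Therefore
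$$\bar K^{\dagger\otimes n}T^{u_1}\bar K^{\otimes n}\le m^{u_1}S^{u_1},\qquad\operatorname{Tr}\sigma^{\otimes n}S\le3 .$$
Property 2 now gives (17) up to a factor polynomial in $n$. Applying this to $\chi^{\otimes k}$, taking $k$th roots and letting $k\to\infty$ removes the factor.

*Replacing the qubits by signs.* For independent uniform signs $\epsilon_i$, let $\phi_\epsilon=\big[\bigotimes_i(K+\epsilon_iY)\big]\chi$. Apply Lemma 6 to one sign at a time. Its two terms place the corresponding added qubit on the column side and on the row side of the matrix. Each of the resulting $2^n$ terms is bounded by (17). Thus
$$\mathbb E\,N_{u_1}(\phi_\epsilon^{W^n}\|\omega^{\otimes n})^\lambda\le N_{u_1}(\chi^{B^n}\|\sigma^{\otimes n})^\lambda . \tag{18}$$

Apply Lemma 4 to the isometry $U\otimes2^{-1/2}\sum_\epsilon|\epsilon\rangle$ and to the channel that measures $\epsilon$ and then applies $\mathcal T_{\delta+\epsilon\delta}$ to $W$. Their composition is $\mathcal M'$. The resulting operator is $\hat K=2^{-1/2}\sum_\epsilon(J+\epsilon J')^\dagger\otimes\langle\epsilon|$, where
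$$J(\mathbf a\cdot U')=(\mathcal T_\delta^\dagger\mathbf a)\cdot U,\qquad J'(\mathbf a\cdot U')=\delta(\mathcal Z^\dagger\mathbf a-\mathbf a)\cdot U .$$

The operator $\hat K^{\otimes n}$ sends $2^{-n/2}\sum_\epsilon\phi_\epsilon\otimes|\epsilon\rangle$ to $(J^\dagger K+J'^\dagger Y)^{\otimes n}\chi$. By Lemma 4, the $W^n$ marginal of this vector is at most the image of $\mathbb E\,\phi_\epsilon^{W^n}\otimes|\epsilon\rangle\langle\epsilon|$ under $n$ copies of that channel. The same channel sends $\omega\otimes\mathbb 1/2$ to $\omega'$. Property 1 and (18) show that
$$J^\dagger K+J'^\dagger Y\ \text{ is }u_1\text{-contractive from }\sigma\text{ to }\omega'. \tag{19}$$

*Interpolation.* The product $J^\dagger K$ is the operator of Lemma 4 for $\mathcal T_\delta\Lambda$. So
$$J^\dagger K=U'V^\dagger+K^\perp,\qquad K^\perp V=0,\qquad U'^\dagger K^\perp=0,\qquad\|K^\perp\|\le\beta .$$
With $\mathbf a_0=\mathbf a-\mathcal Z^\dagger\mathbf a$,
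$$|\mathbf a|_{\mathcal M'}\le\|\mathbf a_0\|_{\mathcal M'}\le|W|\,\|\mathbf a_0\|_{\mathcal Z}\le|W|\,\delta^{-1/2}\|\mathbf a_0\|_{\mathcal M}=|W|\,\delta^{-3/2}\|J'(\mathbf a\cdot U')\| .$$
Thus the kernel of $J'$ is the range of $U'$, and its other singular values are at least $\delta^{3/2}/|W|$.

For complex $b$ with $|b-1|\le c\delta^2$, we can therefore solve $J'^\dagger Y=(b-1)K^\perp$ with $YV=0$ and with $Y$ as small as required above. By (19), $U'V^\dagger+bK^\perp$ is $u_1$-contractive for all such $b$.

Take $\ell$ from (10) with $\varepsilon=c\delta^2$. The family $U'V^\dagger+\ell(z)K^\perp$ consists of contractions, and it is $u_1$-contractive for $\operatorname{Re}z=1$. By Property 3, its value $U'V^\dagger$ at $z=\theta$ is $\theta u_1$-contractive. We have $\theta u_1\ge c_1/\ln^3(1/\delta)$, and Property 3 allows any smaller order. ∎

## Proof of Lemma 3

Let $\lambda=1/(1-u)$ and $d=|A'|$. To a channel $\mathcal M$ and a full-rank input $\rho$, with $\omega=\mathcal M(\rho)$, associate the completely positive map
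$$\mathcal G_{\mathcal M,\rho}(Y)=\omega^{-u/2}\mathcal M(\rho^{1/2}Y\rho^{1/2})\,\omega^{-u/2},\qquad\mathcal G_{\mathcal M,\rho}(\mathbb 1)=\omega^{1/\lambda}.$$
It suffices to prove
$$\operatorname{Tr}[\mathcal G_{\mathcal E,\rho}(Y)]^\lambda\le\operatorname{Tr}[\mathcal G_{\mathcal M',\rho}(Y)]^\lambda \tag{20}$$
for every $Y>0$ on $A'A$, with $A$ arbitrary and the maps acting on $A'$. The lemma then follows by continuity and by changing one channel use at a time.

Put $\bar Y=\operatorname{Tr}_{A'}Y/d$, $Z=Y-\mathbb 1\otimes\bar Y$ and $Y_x=\mathbb 1\otimes\bar Y+xZ$. For $0\le x\le1$,
$$(1-x)\,\mathbb 1\otimes\bar Y\le Y_x\le d^2\,\mathbb 1\otimes\bar Y . \tag{21}$$
Let $y_i$ be the eigenvalues of $\bar Y$, and let $Z_{ij}$ be the corresponding blocks of $Z$. These blocks are traceless operators on $A'$. All errors will be measured against
$$q=\mathsf H_{\mathbb 1\otimes\bar Y}(Z)=\lambda\sum_{i,j}k(y_i,y_j)\|Z_{ij}\|_2^2 .$$

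For a completely positive $\mathcal G$, working on the support of $\mathcal G(\mathbb 1)$, define the Taylor remainder
$$h_{\mathcal G}(x)=\int_0^x(x-y)\,\mathsf H_{\mathcal G(Y_y)}(\mathcal G(Z))\,dy .$$
For $\mathcal G=\mathcal G_{\mathcal M,\rho}$,
$$\operatorname{Tr}[\mathcal G(Y)]^\lambda=\operatorname{Tr}\bar Y^\lambda+\lambda\operatorname{Tr}(\rho\otimes\bar Y^{\lambda-1})Z+h_{\mathcal G}(1).$$
The first two terms do not depend on $\mathcal M$, so (20) is a comparison of remainders.

*A gap at $\mathcal N_0$.* Let $\mathcal G_B,\mathcal G_E,\mathcal G_W$ be the maps of $\mathcal N_0,\mathcal N_0^c,\mathcal L\mathcal N_0$ at $\rho_0$. We show that
$$h_{\mathcal G_B}(1)-h_{\mathcal G_E}(1)\ge cuq . \tag{22}$$
Write $\sigma=\mathcal N_0(\rho_0)$, $\tau=\mathcal N_0^c(\rho_0)$ and
$$\mathcal D_z(X)=\tau^{-z/2}\mathcal D(\sigma^{z/2}X\sigma^{z/2})\tau^{-z/2},$$
so that $\mathcal G_E=\mathcal D_u\mathcal G_B$. The map $\mathcal D_{1/2}$ is a Hilbert–Schmidt contraction that sends $\sigma^{1/2}$ to $\tau^{1/2}$.

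Its singular value $1$ is simple. Otherwise the unital completely positive map $\mathcal D_1\mathcal D^\dagger$, which is similar to $\mathcal D_{1/2}\mathcal D_{1/2}^\dagger$, would have a non-scalar fixed point. This map preserves the faithful state $\tau$, so its fixed points form a $*$-algebra [25]. That algebra would contain a projection $O\ne0,\mathbb 1$. With $O'=\mathcal D^\dagger(O)$,
$$O=\mathcal D_1(O')^2\le\mathcal D_1(O'^2)\le\mathcal D_1(O')=O .$$
Pairing with $\tau$ gives $\operatorname{Tr}\sigma(O'-O'^2)=0$, so $O'$ is a projection.

Then (4), applied to $O\otimes\xi$, shows that $\mathbb 1\otimes O$ preserves the range of $V_0$. Since $0<\operatorname{Tr}\tau O<1$, both of its eigenvalues occur there. So there are nonzero $\xi,\xi'$ for which $V_0\xi$ and $V_0\xi'$ have orthogonal supports on $E_*$. This gives $\mathcal N_0(|\xi\rangle\langle\xi'|)=0$, contradicting injectivity.

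Let $M=\mathcal G_B(Y)$, and scale $Y$ so that $\operatorname{Tr}M^\lambda=1$. Choose a state $\zeta$ with $\operatorname{Tr}\zeta^u\mathcal D_u(M)=\|\mathcal D_u(M)\|_\lambda$, and put
$$f(z)=\operatorname{Tr}\zeta^z\mathcal D_z(M^{\lambda(1-z)}).$$
Since $\mathcal D_0$ preserves the trace and $\mathcal D_1$ is unital, $|f|\le1$ on both edges of the strip $0\le\operatorname{Re}z\le1$, and hence inside it. Harnack's inequality for $1-\operatorname{Re}f$ gives $1-f(u)\ge\tan(\pi u/2)\,[1-f(1/2)]$. Therefore
$$h_{\mathcal G_B}(1)-h_{\mathcal G_E}(1)=1-f(u)^\lambda\ge u\big(1-\|\mathcal D_{1/2}(M^{\lambda/2})\|_2\big)\ge cu\,\Delta^2 ,$$
where $\Delta$ is the Hilbert–Schmidt distance from $M^{\lambda/2}$ to the operators of the form $\sigma^{1/2}\otimes X$.

To bound $\Delta$ from below, let $g_a\le1$ be the eigenvalues of $g=\sigma^{1/\lambda}$. In its eigenbasis put $e=|a\rangle\langle b|\otimes\mathbb 1$. The map $X\mapsto g_a^{\lambda/2}eX-g_b^{\lambda/2}Xe$ annihilates those operators. Hence
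$$4\Delta^2\ge\big\|e(g_aM)^{\lambda/2}-(g_bM)^{\lambda/2}e\big\|_2^2\ge c\,\mathsf H_M(g_aeM-g_bMe)\ge c\,\mathsf H_{\mathbb 1\otimes\bar Y}(g_aeM-g_bMe).$$
The second step uses $|x^{\lambda/2}-y^{\lambda/2}|\ge\frac12\max(x,y)^{\lambda/2-1}|x-y|$ in the eigenbasis of $M$. The third uses (13) and (21).

In the last expression we may replace $M$ by $\mathcal G_B(Z)$, because $g\otimes\bar Y$ drops out. The maps $X\mapsto g_a|a\rangle\langle b|X-g_bX|a\rangle\langle b|$ have common kernel $\mathbb Cg$. Also $\mathcal G_B$ is injective, with $\mathcal G_B(\mathbb 1)=g$. Their compositions with $\mathcal G_B$ are thus jointly bounded below on traceless operators, uniformly in $u\in[0,1/2]$ by compactness. Apply this to each block $Z_{ij}$ and sum over $a,b$. We get $\Delta^2\ge cq$, which proves (22).

Since $h_{\mathcal G_W}=\frac13h_{\mathcal G_B}+\frac23h_{\mathcal G_E}$, it follows that
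$$h_{\mathcal G_W}(1)-h_{\mathcal G_E}(1)\ge cuq. \tag{23}$$

*Perturbations of constant rank.* Let $\mathcal G$ be completely positive, and now let $g=\mathcal G(\mathbb 1)\le\mathbb 1$ have eigenvalues $g_a$. Then
$$|\langle a|\mathcal G(Z_{ij})|b\rangle|^2\le g_ag_b\|Z_{ij}\|_2^2,\qquad k(g_ay_i,g_by_j)\le\min(g_a,g_b)^{\lambda-2}k(y_i,y_j).$$
Consequently,
$$\text{the }(a,b)\text{ entries contribute at most }\min(g_a,g_b)^{\lambda-1}q\text{ to }\mathsf H_{g\otimes\bar Y}(\mathcal G(Z)). \tag{24}$$
By (13) and (21), $\mathsf H_{\mathcal G(Y_y)}(\mathcal G(Z))\le Cq/(1-y)$. Integrating gives, for $0<\alpha<1$,
$$0\le h_{\mathcal G}(1)-h_{\mathcal G}(1-\alpha)\le C\sqrt\alpha\,q . \tag{25}$$

Suppose that $g\ge c\mathbb 1$, and let $\mathcal G'$ be another such map with $\|\mathcal G'-\mathcal G\|\le\nu\le c\alpha$. Their difference is a difference of completely positive maps of norm $O(\nu)$. For $y\le1-\alpha$, (21) and (13) give
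$$\pm(\mathcal G'-\mathcal G)(Y_y)\le\frac{C\nu}\alpha\,\mathcal G(Y_y),\qquad\mathsf H_{\mathcal G(Y_y)}\big((\mathcal G'-\mathcal G)(Z)\big)\le\frac{C\nu^2q}{1-y}.$$
By (13) again, the integrands of $h_{\mathcal G}(1-\alpha)$ and $h_{\mathcal G'}(1-\alpha)$ differ by at most $C\nu q/\alpha$. Taking $\alpha=\nu^{2/3}$ and using (25), we get for small $\nu$
$$|h_{\mathcal G'}(1)-h_{\mathcal G}(1)|\le C\nu^{1/3}q . \tag{26}$$

Both $\rho_0$ and $\mathcal L\mathcal N_0(\rho_0)$ have full rank. So $\mathcal G_{\mathcal M',\rho}$ is within $C(c_2u^3+\varepsilon)$ of $\mathcal G_W$. For small $c_2$ and $\varepsilon\le c_2u^3$, (23) and (26) give
$$h_{\mathcal G_{\mathcal M',\rho}}(1)\ge h_{\mathcal G_E}(1)+cuq . \tag{27}$$

*Perturbations that enlarge the environment.* Let $\mathcal G=\mathcal G_{\mathcal E,\rho}$ and $g=\mathcal G(\mathbb 1)$. The spectrum of $\mathcal E(\rho)$ splits into a part near that of $\tau$ on $E_*$ and a part below $C\varepsilon$. Let $\mathcal G_1,\mathcal G_2$ be the compressions of $\mathcal G$ to these two spectral subspaces.

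Up to a unitary, $\mathcal G_1$ is within $C\varepsilon$ of $\mathcal G_E$, so (26) applies to it. Each small eigenvalue has $g_a^{\lambda-1}\le C\varepsilon^u$, so (14) and (24) give $h_{\mathcal G_2}(1)\le C\varepsilon^uq$.

Let $M=\mathcal G(Y_{1-\alpha})$, and let $M'\ge\alpha\,g\otimes\bar Y$ be its block diagonal part. Since $\operatorname{Tr}M'^{\lambda-1}(M-M')=0$, (13), (14) and (24) give
$$\operatorname{Tr}M^\lambda-\operatorname{Tr}M'^\lambda\le\mathsf H_{M'}(M-M')\le C\varepsilon^uq/\alpha .$$
The maps $\mathcal G$ and $\mathcal G_1\oplus\mathcal G_2$ have the same Tayl
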